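# WEAKLY CLOSED SETS AND NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Given a subset $S$ of a real normed space $E$ and a point $z\in S$, let $S_z$ consist of those points of $E$ for which $z$ is a nearest point of $S$. Phelps [11], building on a theorem of Motzkin, proved that all the sets $S_z$ are convex precisely when $E$ is an inner product space. He also noted that they are norm closed in every space. Between "closed and convex" and "closed" lies a third property, and we ask: *in which Banach spaces is every $S_z$ weakly closed?*

Hilbert spaces and finite-dimensional spaces qualify. So, for a quite different reason, does $\ell_1$. We show that every Banach space with the property follows one of these patterns. All the sets $S_z$ in a real Banach space are weakly closed if and only if either $\|x+a\|-\|x\|$ is a weakly continuous function of $x$ for every $a$, or $\|x\|^2-|x|^2$ is weakly continuous for some equivalent inner product norm $|\cdot|$. It is enough to test the case in which $S$ is a line.

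An infinite-dimensional space of the first kind has the Schur property and is not smooth. A space of the second kind has a closed subspace of finite codimension which is *isometrically* a Hilbert space. Among infinite-dimensional Banach spaces with twice differentiable norm, the weak closedness of the sets $S_z$ characterizes Hilbert space. In the last section we determine the strictly convex Banach spaces in which the nearest-point maps of all lines are weakly continuous, and the smooth Banach spaces whose duality map is weak-to-weak\* continuous. Throughout, "weakly" refers to the weak topology itself, with no restriction to sequences or to bounded sets.

Weakly closed equidistant sets were considered by Klee [6] in connection with Chebyshev sets. Kottman and Lin [7] related the weak continuity of the nearest-point map of a finite-dimensional subspace $M$ to the weak closedness of $M_0$. Panda and Kapoor [10] showed that equidistant sets in $\ell_p$, $1<p<\infty$, are closed in the bounded weak topology. We know of no earlier determination of the spaces in question. The bounded form of our hypothesis is akin to Opial's condition [9] and to property (M) of Kalton [4], [5]. That form holds in every $\ell_p$-sum of finite-dimensional spaces ($1\le p<\infty$), so it cannot produce an inner product.

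Recently Wu [12] has studied spaces in which every vector admits approximately orthogonal subspaces of uniformly bounded codimension. He shows that such spaces are superreflexive with type and cotype indices $2$, and that they are Hilbert spaces if the norm is asymptotically transitive. Our hypothesis supplies exact inequalities, but it includes no bound on the codimensions and no symmetry.

**2. Definitions and remarks.** All spaces are real. For $z\in S\subset E$ we have
$$S_z=\{x:\|x-z\|\le\|x-y\|\text{ for all }y\in S\}.$$
We say that $E$ has *property WC* if every such set is weakly closed. A *cofinite* subspace is a closed linear subspace of finite codimension. Following Birkhoff [1], we write $x\perp y$ if $\|x\|\le\|x+ty\|$ for all real $t$. We write $W\perp y$ if this holds for every $x\in W$.

The symbol $w\rightharpoonup0$ denotes a limit along the filter of weak neighborhoods of the origin; no bound is placed on $\|w\|$. For $1\le p<\infty$ we consider the condition
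$$\lim_{w\rightharpoonup0}\big(\|a+w\|^p-\|w\|^p\big)=\|a\|^p\qquad\text{for every }a\in E.\tag{A$_p$}$$
Subtracting two instances of this relation shows that (A$_p$) is equivalent to the weak continuity of $x\mapsto\|x+a\|^p-\|x\|^p$ for every $a$. We also consider the condition

(H) *There is an equivalent inner product norm $|\cdot|$ on $E$ such that $\|x\|^2-|x|^2$ is weakly continuous.*

The following remarks will be used repeatedly.

(a) Every weak neighborhood of $0$ contains a cofinite subspace. If $P$ is a continuous linear projection onto a cofinite subspace and $w\rightharpoonup0$, then $Pw\rightharpoonup0$ and $\|w-Pw\|\to0$.

(b) If a net of convex functions on a finite-dimensional space converges pointwise to a finite function, it converges uniformly on compact sets. Indeed, on any cube its members are eventually uniformly bounded, and hence equi-Lipschitz on a smaller cube.

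(c) Condition (H) implies (A$_2$), as one sees by expanding $|a+w|^2$. It also implies that the two norms coincide on a cofinite subspace. For $\|x\|^2-|x|^2$ is bounded on such a subspace by (a), and it is homogeneous of degree two.

**3. Lines, bisectors and category.** We first put property WC into a usable form. Completeness is not needed for this.

**Lemma 3.1.** *For a normed space $E$ the following are equivalent:*

(i) *$E$ has property WC.*

(ii) *$L_z$ is weakly closed for every line $L$ and every $z\in L$.*

(iii) *If $\|a\|<\|b\|$, then $\|a+w\|<\|b+w\|$ for all $w$ in some weak neighborhood of $0$.*

(iv) *Every bisector $\{x:\|x-u\|=\|x-v\|\}$ is weakly closed.*

**Proof.** We may suppose that $E$ is infinite-dimensional. Statement (iii) says that all the sets $\{x:\|x-u\|<\|x-v\|\}$ are weakly open, so it implies (i) and (iv). If a weakly open set is the union of two disjoint norm-open sets, then both are weakly open, because basic weak neighborhoods are convex and hence connected. Thus (iv) implies (iii). Since (i) implies (ii), it remains to deduce (iii) from (ii).

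Write $a\prec b$ if the conclusion of (iii) holds; this relation is transitive. Let $D(x,y)$ be the left derivative of $t\mapsto\|x+ty\|$ at $0$. Then
$$D(\lambda x,\mu x+\nu y)=\mu\|x\|+\nu D(x,y)\qquad(\lambda,\nu>0,\ \mu\in\mathbb R).$$
For $y\ne0$ the set
$$U_y=\{x:D(x,y)>0\}=\{x:\|x-ty\|<\|x\|\text{ for some }t>0\}$$
is norm open. The complement of $(\mathbb Ry)_0$ is the disjoint union of $U_y$ and $U_{-y}$, so $U_y$ is weakly open. Moreover $\|x\|<\|x+y\|$ on $U_y$. Taking $y=x'-x$, we see that
$$D(x,x')>\|x\|\quad\text{implies}\quad x\prec x'.\tag{1}$$

Let $\|a\|<\|b\|$, and suppose first that $0\notin[a,b]$. Put
$$x_i=a+\frac in(b-a),\qquad d_i=D(x_i,b-a),\qquad c_i=D(x_i,x_{i+1})=\|x_i\|+\frac{d_i}n.$$
By convexity, $0\le\|x_{i+1}\|-c_i\le(d_{i+1}-d_i)/n$. The sum of these differences over $0\le i<n$ is at most $2\|b-a\|/n$. Hence for large $n$ the $c_i$ are bounded away from zero, and $\prod_{i<n}\|x_{i+1}\|/c_i\to1$.

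Fix $n$ so large that this product is less than $\|b\|/\|a\|$. Choose positive numbers $r_0=\|a\|,r_1,\dots,r_n=\|b\|$ with $r_{i+1}/r_i>\|x_{i+1}\|/c_i$. The points $z_i=r_ix_i/\|x_i\|$ satisfy $D(z_i,z_{i+1})>\|z_i\|$. By (1), $a=z_0\prec\dots\prec z_n=b$.

If $a\neq0$ and $0\in[a,b]$, pass through a point of intermediate norm outside $\mathbb Rb$. Finally, $0\prec b$ follows from $\pm b/2\prec b$ and the convexity of the norm. ∎

We shall need a variant of (iii). Let $E$ have property WC, let $\|a\|<\|b\|$, and let $P$ be as in remark (a). Then, for $w$ in some weak neighborhood of $0$,
$$\|a+Pw\|<\|b+w\|\qquad\text{and}\qquad\|a+w\|<\|b+Pw\|.\tag{2}$$
To see this, surround $a$ in $a+\ker P$ by a polytope whose vertices have norm less than $\|b\|$, and apply (iii) to the vertices. This gives $\|a+g+v\|<\|b+v\|$ for all small $g\in\ker P$ and all $v$ in a weak neighborhood of $0$. Now take $(g,v)=(Pw-w,w)$ and $(g,v)=(w-Pw,Pw)$.

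The next lemma is a standard compactness argument; compare [12, Proposition 2.3].

**Lemma 3.2.** *Let $W_\alpha$ be subspaces of codimension at most $k$ in $E$. Let $T_\alpha$ be a pointwise bounded family of linear maps from a vector space $X$ into $E$. If limits are taken along an ultrafilter, then*
$$V=\{x\in X:\lim\operatorname{dist}(T_\alpha x,W_\alpha)=0\}$$
*is a subspace of codimension at most $k$. It is closed when $X=E$ and each $T_\alpha$ is the identity.*

**Proof.** The set $V$ is the null space of a seminorm, which is continuous in the last case. Let $G\subset X$ have dimension $k+1$, and give it any norm. There are unit vectors $x_\alpha\in G$ with $T_\alpha x_\alpha\in W_\alpha$. Since the $T_\alpha$ are uniformly bounded on $G$, the limit of the $x_\alpha$ is a nonzero point of $G\cap V$. ∎

Completeness enters the proof of the main theorem only through the following lemma.

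**Lemma 3.3.** *Let $E$ be an infinite-dimensional Banach space with property WC.*

(i) *There are $b\ne0$ and an integer $k$ such that, whenever $\|u\|\le1$, some closed subspace $W$ of codimension at most $k$ satisfies $\|w+u\|\le\|w+b\|$ for all $w\in W$.*

(ii) *There are $y\in E$ and an integer $l$ such that, whenever $\|u\|\le1$, some closed subspace $W$ of codimension at most $l$ satisfies $W\perp y+u$, while no closed subspace of codimension less than $l$ is orthogonal to $y$.*

**Proof.** (i) Fix a unit vector $e$. Let $F_j$ be the set of $u$ such that $\|w+u\|\le\|w+e\|$ for all $w$ in some closed subspace of codimension at most $j$. These sets are closed by Lemma 3.2. They cover the open unit ball by Lemma 3.1(iii) and remark (a).

By Baire's theorem, some $F_j$ contains a closed ball of radius $2\delta>0$ about a point $a$ with $\|a\|<1$. Also $-a\in F_{j'}$ for some $j'$. Since $\frac12(F_j+F_{j'})\subset F_{j+j'}$, we may take $k=j+j'$ and $b=e/\delta$.

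(ii) Let $O_j$ be the set of $y$ such that $W\perp y$ for some closed subspace $W$ of codimension at most $j$. Each $O_j$ is invariant under scalar multiplication, and is closed by Lemma 3.2. For any $y\neq 0$, Lemma 3.1(iii) gives a cofinite $W$ on which $\|w\|\le\|w+y\|$, and then $W\perp y$ by homogeneity. So the $O_j$ cover $E$.

Let $l$ be the least index for which $O_l$ has interior; $l\ge1$ because $O_0=\{0\}$. Choose an interior point of $O_l$ outside $O_{l-1}$, and let $y$ be a sufficiently large multiple of it. ∎

**4. Weak closedness and inner products.** Our main result is the following.

**Theorem 4.1.** *A real Banach space has property WC if and only if it satisfies* (A$_1$) *or* (H).

Each condition (A$_p$) implies (iii) of Lemma 3.1, so sufficiency follows from remark (c). A finite-dimensional space satisfies both conditions. The remaining case is covered by the five lemmas of this section, in which $E$ is an infinite-dimensional Banach space with property WC. We first show that (A$_p$) holds for some $p$, and then that $p>1$ forces (H).

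When $p\in[1,\infty)$ is understood, put
$$q(x)=\|x\|^p,\qquad \pi_w(x)=q(x+w)-q(w).$$
The function $\pi_w$ is convex and vanishes at $0$, and $\pi_{tw}(tx)=t^p\pi_w(x)$ for $t>0$. This homogeneity and Lemma 3.1(iii) give constants $0\le c_p\le C_p\le\infty$ such that
$$\liminf_{w\rightharpoonup0}\pi_w(x)=c_p\,q(x),\qquad\limsup_{w\rightharpoonup0}\pi_w(x)=C_p\,q(x)\qquad(x\ne0).$$

**Lemma 4.2.** *If $c_p>0$ and $C_p<\infty$, then* (A$_p$) *holds.*

**Proof.** Every weakly null net has a subnet along which $\pi_w$ converges pointwise to a finite convex function $\pi$. We have $\pi(x)\le\pi(x')$ whenever $\|x\|<\|x'\|$, and $\pi$ is continuous on lines. Hence $\pi=\psi\circ q$, where $\psi$ is continuous on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, and zero at $0$.

Call such a $\psi$ a *profile*, and call it *remote* if it arises from a weakly null net whose norms tend to infinity. Remote profiles exist, because weak neighborhoods are unbounded. It suffices to prove that every profile is the identity.

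Let $\psi$ be the profile of a net $(w_\alpha)$, and let it be differentiable at $s>0$. Let $\chi$ be a remote profile, arising from a net $(v_\beta)$ with $\|v_\beta\|\to\infty$. Define $\lambda_\beta>0$ by $\lambda_\beta^p=q(v_\beta)/s$. For every $x$,
$$\lim_\alpha\pi_{v_\beta+\lambda_\beta w_\alpha}(x)=\lambda_\beta^p\Big[\psi\big(s+\lambda_\beta^{-p}\pi_{v_\beta}(x)\big)-\psi(s)\Big],$$
and the right side tends to $\psi'(s)\chi(q(x))$ along $\beta$.

By choosing first $\beta$ and then $\alpha$, we can approximate this limit at any finite set of points $x$, while placing $v_\beta+\lambda_\beta w_\alpha$ in a prescribed weak neighborhood of $0$. We can also make its norm as large as we please, since the norm is weakly lower semicontinuous. Thus $\psi'(s)\chi$ is again a remote profile.

Iterating, we get $c_p\le\psi'(s)^n\chi(1)\le C_p$ for all $n\geq 0$, so $\psi'(s)=1$. This holds for almost every $s$, and therefore $\psi$ is the identity. ∎

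Since $C_1\le1$, either (A$_1$) holds or $c_1=0$. *In Lemmas 4.3–4.5 we assume that $c_1=0$.* By remark (a), it then follows that
$$\inf_{w\in W}\big(\|w+a\|-\|w\|\big)\le0\qquad\text{for every }a\in E\text{ and every cofinite }W.\tag{3}$$

We now use a type, in the sense of Krivine and Maurey [8], in the way that is customary for property (M). Fix a weakly null net of unit vectors $u_\alpha$, and take limits along an ultrafilter containing its tails. The function $(x,t)\mapsto\lim\|x+tu_\alpha\|$ is a seminorm on $E\times\mathbb R$. By Lemma 3.1(iii) and continuity it depends on $x$ only through $\|x\|$, so we may write
$$\lim\|x+tu_\alpha\|=N(\|x\|,t),\qquad\rho(s)=N(s,1).$$
The function $N(r,t)$ is convex, positively homogeneous and even in $t$. It is nondecreasing in $r$ and in $|t|$, and $1$-Lipschitz in $r$. Also $N(r,0)=r$ and $N(0,t)=|t|$. In particular $\rho(0)=1$, and $\rho(s)-s$ is nonnegative and nonincreasing. Let $b,k,y,l$ be as in Lemma 3.3.

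**Lemma 4.3.** *We have $\rho(s)-s\to0$ as $s\to\infty$. Moreover, there are a cofinite subspace $W$, a point $x_0$ and a number $t_0>0$ such that $\|x_0+t_0y\|<\|x_0\|$ and*
$$N(\|x\|,1)\le N(\|x+ty\|,1+t)\qquad(x\in x_0+W,\ t\in\mathbb R).\tag{4}$$

**Proof.** Apply Lemma 3.3(i) to each $u_\alpha$, and Lemma 3.2 to the resulting subspaces. We obtain a cofinite subspace on which $\rho(\|w\|)\le\|w+b\|$. The first assertion now follows from (3).

Next choose subspaces $W_\alpha\perp y+u_\alpha$ of codimension at most $l$, and apply Lemma 3.2 with $T_\alpha(x,\lambda)=x+\lambda u_\alpha$. We obtain a subspace $V$ of codimension at most $l$ in $E\times\mathbb R$ such that
$$N(\|x\|,\lambda)\le N(\|x+ty\|,\lambda+t)\qquad((x,\lambda)\in V,\ t\in\mathbb R).\tag{5}$$
The subspace $W=\{w:(w,0)\in V\}$ is closed and has codimension at most $l$ in $E$. For $0\ne w\in W$, (5) and the first assertion give
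$$\|w\|\le N(\|w+ty\|,t)=\|w+ty\|+o(t)\qquad(t\to0).$$
By convexity $w\perp y$. Hence, by the choice of $y$, the codimension of $W$ in $E$ is exactly $l$. It follows that $V\ne W\times\{0\}$, so $A=\{x:(x,1)\in V\}$ is a coset of $W$.

Suppose that $A=W$. Then $V=W\times\mathbb R$, and (5) with $t=-1$ gives
$$N(\|w\|,\lambda)-N(\|w\|,\lambda-1)\le\|w-y\|-\|w\|\qquad(w\in W,\ \lambda\in\mathbb R).$$
The left side tends to $1$ as $\lambda\to\infty$, because $N(\|w\|,\cdot)$ is convex with asymptotic slope $1$. This contradicts (3).

Thus the span of $A$ is a closed subspace of codimension $l-1$, and it cannot be orthogonal to $y$. Each of its points lies in $W$ or is a multiple of a point of $A$. So there are $x_0\in A$ and $t_0\ne0$ with $\|x_0+t_0y\|<\|x_0\|$, and (4) is a case of (5).

If $t_0$ were negative, then for small $t<0$ the number $\kappa=\max\{\|x_0+ty\|/\|x_0\|,\,1+t\}$ would be less than $1$. We would have $N(\|x_0+ty\|,1+t)\le\kappa N(\|x_0\|,1)$, contrary to (4). ∎

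The way in which an exponent emerges from the next proof is reminiscent of Bohnenblust's characterization of $L_p$ [2].

**Lemma 4.4.** *There is $p\in(1,\infty)$ such that $\rho(s)=(1+s^p)^{1/p}$ for all $s\ge0$.*

**Proof.** Let $\Sigma$ be the set of finite compositions of the functions $N(\cdot,c)$, $c>0$. For every $\sigma\in\Sigma$,
$$N\big(\sigma(\|x\|),1\big)\le N\big(\sigma(\|x+ty\|),1+t\big)\qquad(x\in x_0+W,\ t\in\mathbb R).\tag{6}$$
Indeed, for the identity this is (4). To pass from $\sigma$ to $\sigma\circ N(\cdot,c)$, replace $x$ by $x+cPu_\alpha$, where $P$ is a continuous projection onto $W$, and take the limit.

Put $s_0=\|x_0\|$. By Lemma 4.3 the left and right derivatives of $\|x_0+ty\|$ at $t=0$ are negative; call them $-M$ and $-m$ respectively. Suppose that $\sigma\in\Sigma$ is differentiable at $s_0$, and put $r=\sigma(s_0)>0$ and $d=\sigma'(s_0)\ge0$. By (6), the function
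$$t\mapsto(1+t)\,\rho\!\left(\frac{\sigma(\|x_0+ty\|)}{1+t}\right)\qquad(t>-1)$$
has a minimum at $0$. Computing its right and left derivatives there, we find
$$md\,\rho'_-(r)\le\rho(r)-r\rho'_-(r),\qquad\rho(r)-r\rho'_+(r)\le Md\,\rho'_+(r).$$
The second inequality shows that $\rho'_+(r)>0$. If another member of $\Sigma$ has value $\tilde r>r$ and derivative $\tilde d$ at $s_0$, the convexity of $\rho$ gives
$$m\tilde d\,\rho'_-(\tilde r)\le\rho(\tilde r)-\tilde r\rho'_-(\tilde r)\le\rho(r)-r\rho'_+(r)\le Md\,\rho'_+(r)\le Md\,\rho'_-(\tilde r).$$
Since $\rho'_-(\tilde r)\ge\rho'_+(r)>0$, we conclude that
$$\tilde r>r\quad\text{implies}\quad\tilde d\le(M/m)\,d.\tag{7}$$

The set $I=\{s\ge 0:\rho(s)>s\}$ is an interval containing $[0,1)$. Let $\rho$ be differentiable at a positive $s\in I$. Put $\lambda=\rho(s)/s>1$, and write $\rho'(s)=\lambda^{-\gamma}$ with $\gamma\in[0,\infty]$. The function $N(\cdot,c)$ carries $cs$ to $\lambda cs$ and has derivative $\rho'(s)$ there. Hence for each integer $i\ge1$ some member of $\Sigma$ has value $\lambda^is_0$ and derivative $\lambda^{-i\gamma}$ at $s_0$.

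If a second such point gives $\tilde\lambda$ and $\tilde\gamma$, then by (7)
$$\tilde\lambda^j>\lambda^i\quad\text{implies}\quad\tilde\lambda^{-j\tilde\gamma}\le(M/m)\,\lambda^{-i\gamma}.$$
Taking the least admissible $j$ and letting $i\to\infty$, we get $\tilde\gamma\ge\gamma$. By symmetry $\gamma$ is independent of $s$; denote it by $p-1$.

Thus $\rho'=(s/\rho)^{p-1}$ almost everywhere on $I$. If $p<\infty$, then $\rho(s)^p-s^p=1$ on $I$, and by continuity $I=[0,\infty)$. The value $p=1$ is excluded by Lemma 4.3.

If $p=\infty$, then $\rho=1$ on $I$, so $N(r,t)=\max\{r,|t|\}$. Given $\varepsilon\in(0,1)$, remark (b) allows us to select $e_0,\dots,e_k$ successively from the $u_\alpha$ so that, for all scalars $t,t_i$, the norm $\|tb+\sum t_ie_i\|$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $\max\{|t|\,\|b\|,\max_i|t_i|\}$.

Apply Lemma 3.3(i) to $u=\frac12\sum e_i$. The subspace obtained contains a nontrivial combination $w=\sum t_ie_i$, which we scale so that $\max|t_i|=\max t_i=\|b\|$. Then
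$$(1-\varepsilon)\big(\|b\|+\tfrac12\big)\le\|w+u\|\le\|w+b\|\le(1+\varepsilon)\|b\|.$$
This is false for small $\varepsilon$, so $p\ne\infty$. ∎

Lemma 4.4 describes a single bounded net. Since (4) holds on a whole coset, we can now pass to unbounded nets.

**Lemma 4.5.** *With $p$ as in Lemma 4.4, $E$ satisfies* (A$_p$).

**Proof.** Inequality (4) now reads $q(x)+1\le q(x+ty)+|1+t|^p$. Let $P$ be a continuous projection onto $W$. Taking $t=-1$ and $t=t_0$, we have for every $w\in E$
$$q(x_0-y+Pw)-q(x_0+Pw)\ge1,$$
$$q(x_0+Pw)-q(x_0+t_0y+Pw)\le(1+t_0)^p.$$
Choose a unit vector $e$ and numbers $r_1,r_2,r_3$ with $\|x_0+t_0y\|<r_1<r_2<\|x_0\|$ and $r_3>\|x_0-y\|$. By (2), for all $w$ in some weak neighborhood of $0$,
$$\pi_w(r_3e)\ge1,\qquad\pi_w(r_2e)-\pi_w(r_1e)\le(1+t_0)^p.$$
The first inequality gives $c_p>0$. Since $\pi_w(r_1e)\le(r_1/r_2)\pi_w(r_2e)$ by convexity, the second gives $C_p<\infty$. Lemma 4.2 applies. ∎

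It remains to turn the limit relation (A$_p$) into an exact identity.

**Lemma 4.6.** *If $E$ satisfies* (A$_p$) *with $1<p<\infty$, then $p=2$ and $E$ satisfies* (H).

**Proof.** Let $b,k$ be as in Lemma 3.3(i), and put $n=2k+1$ and $K=4(q(b)+2)$. Consider the third difference of $q$,
$$T(x,x',u)=\pi_{x+x'}(u)-\pi_x(u)-\pi_{x'}(u)+\pi_0(u).$$
We claim that there is a cofinite subspace $H$ such that
$$|T(x,x',u)|\le K\qquad(x,x',u\in H,\ \|u\|\le1/n).\tag{8}$$

Suppose that there is none. By (A$_p$), choose a cofinite $H_0$ such that $\pi_w(b)\le q(b)+1$ for $w\in H_0$. For $i=1,\dots,n$ in turn, choose $x_i,x_i',u_i\in H_{i-1}$ with
$$\|u_i\|\le1/n,\qquad|T(x_i,x_i',u_i)|>K.$$
Then use (A$_p$) and remarks (a) and (b) to choose a cofinite $H_i\subset H_{i-1}$ such that
$$|q(g+w)-q(g)-q(w)|\le\frac1{2n}$$
for all $w\in H_i$ and all $g=sx_i+s'x_i'+tu_i$ with $|s|,|s'|,|t|\le1$.

Put $u=\sum u_i$, so that $\|u\|\le1$. Let $w=\sum w_i$, where $w_i=s_ix_i+s_i'x_i'$ and $|s_i|,|s_i'|\le1$. Splitting off the summands in order, we see that $q(w)$ differs from $\sum q(w_i)$ by at most $\frac12$. Likewise $q(w+u)$ differs from $\sum q(w_i+u_i)$ by at most $\frac12$. Hence
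$$\Big|\pi_w(u)-\sum\pi_{w_i}(u_i)\Big|\le1.$$

Let $Z$ be the subspace of codimension at most $k$ which Lemma 3.3(i) assigns to $u$. For $w\in Z\cap H_0$ we have $\pi_{\pm w}(u)\le\pi_{\pm w}(b)\le q(b)+1$. Also $\pi_w(u)+\pi_{-w}(u)\ge0$ by convexity, so $|\pi_w(u)|\le q(b)+1$. Therefore, for sums of the above form,
$$\Big|\sum\pi_{w_i}(u_i)\Big|\le K/4\qquad\text{whenever }\sum w_i\in Z.\tag{9}$$

Any finite family of vectors in $E/Z$ has a subfamily of at most $k$ members in terms of which all its members can be expressed with coefficients in $[-1,1]$. To obtain one, select from the family a basis of its span whose determinant has greatest absolute value, and use Cramer's rule. Let $I$ index such a subfamily for the images of $x_1,\dots,x_n$. Let $I'$ index one for the images of the $x_i'$ with $i\notin I$.

The sets $I$ and $I'$ are disjoint, and since $n>2k$ some index $j$ belongs to neither. So $Z$ contains vectors
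$$v=x_j+\sum_{i\in I}s_ix_i,\qquad v'=x_j'+\sum_{i\in I'}s_i'x_i'\qquad(|s_i|,|s_i'|\le1).$$
Form the sums in (9) for $v+v'$, $v$, $v'$ and $0$, and add them with the signs $+,-,-,+$. All terms with $i\ne j$ cancel, leaving $|T(x_j,x_j',u_j)|\le K$. This contradiction proves (8).

By homogeneity, $|T(x,x',u)|\le Kn^p\|u\|^p$ for all $x,x',u\in H$. Since $p>1$, the one-sided derivative
$$B(x,u)=\lim_{t\downarrow0}\pi_x(tu)/t\qquad(x,u\in H)$$
is therefore additive in $x$. But $B(2x,u)=2^{p-1}B(x,u)$ and $B(x,x)=p\,q(x)$, so $p=2$.

Further, $B(x,\cdot)$ is sublinear and $B(x,-u)=B(-x,u)=-B(x,u)$, so $B$ is linear in $u$. Thus $\|x\|^2=\frac12B(x,x)$ satisfies the parallelogram law on $H$, and $H$ is a Hilbert space [3].

Finally, let $P$ be a continuous projection onto $H$, and let $|\cdot|_0$ be a Euclidean norm on $\ker P$. Then $|x|^2=\|Px\|^2+|x-Px|_0^2$ defines an equivalent inner product norm, and
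$$\|x\|^2-|x|^2=\pi_{Px}(x-Px)-|x-Px|_0^2.$$
Let $x_\alpha\to x$ weakly. By (A$_2$), $\pi_{Px_\alpha}\to\pi_{Px}$ pointwise, and by remark (b) the convergence is uniform on compact subsets of $\ker P$. Since $x_\alpha-Px_\alpha\to x-Px$ in norm, (H) follows. ∎

This completes the proof of Theorem 4.1.

**5. Smoothness and examples.** Suppose that an infinite-dimensional Banach space satisfies (A$_1$). By remark (b), any weakly null sequence of unit vectors would have a subsequence equivalent to the usual basis of $\ell_1$, which is not weakly null. So the space has the Schur property. In particular it is not reflexive, and the two alternatives of Theorem 4.1 exclude each other in infinite dimensions.

Such a space is also not smooth. For a unit vector $a$ there is a cofinite $W$ on which $\|w+a\|\ge\|w\|+\frac12$. By homogeneity $\|w+ta\|\ge\|w\|+|t|/2$, so the norm has a corner at every point of $W$. This proves the following.

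**Corollary 5.1.** *Suppose that a Banach space is smooth, or reflexive, or fails the Schur property. Then it has property WC if and only if it satisfies* (H). *In that case it has a cofinite subspace which is isometrically a Hilbert space.*

With a second derivative we recover the full conclusion of [11, Theorems 4.2 and 4.3]. We call the norm *twice differentiable* if, for each $x\ne0$, the second derivative of $t\mapsto\|x+tg\|^2$ at $0$ exists and is a quadratic form in $g$.

**Theorem 5.2.** *An infinite-dimensional Banach space with twice differentiable norm is a Hilbert space if and only if $L_z$ is weakly closed for every line $L$ and every $z\in L$.*

**Proof.** Only sufficiency needs proof. The space is smooth, so it satisfies (A$_2$) by Lemma 3.1, Corollary 5.1 and remark (c). Let $G$ be a two-dimensional subspace and let $\varepsilon>0$. By remarks (a) and (b) and homogeneity, there is a cofinite $W$ with
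$$\big|\,\|w+g\|^2-\|w\|^2-\|g\|^2\big|\le\varepsilon\|g\|^2\qquad(w\in W,\ g\in G).$$
Taking second derivatives at a nonzero $w\in W$, we obtain a quadratic form on $G$ which differs from $\|g\|^2$ by at most $\varepsilon\|g\|^2$. As $\varepsilon$ is arbitrary, the parallelogram law holds on $G$. ∎

Every subspace of an $\ell_1$-sum of finite-dimensional spaces satisfies (A$_1$). Indeed,
$$\|x+a\|-\|x\|=\sum_i\big(\|x_i+a_i\|-\|x_i\|\big)$$
is a uniformly convergent series of weakly continuous functions. Some of these spaces are strictly convex; an example is $\ell_1$ with the norm
$$\sum_n|x_n|+\sum_n2^{-n}(x_1^2+\dots+x_n^2)^{1/2}.\tag{10}$$
We do not claim that such subspaces exhaust the class (A$_1$).

The $\ell_2$-sum of a Hilbert space and a finite-dimensional space satisfies (H), but a space satisfying (H) need not split in this way. Consider $\ell_2$, with coordinates $x_0,x_1,\dots$ and its usual norm $|\cdot|$. Choose $\theta_n\in C_c^\infty(\mathbb R^n)$ with $0\le\theta_n\le1$, taking the value $1$ at the origin and nowhere else. Put
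$$\psi_n(x)=x_0^2\,\theta_n(x_1/x_0,\dots,x_n/x_0),$$
with $\psi_n(x)=0$ when $x_0=0$. As a function on $\mathbb R^{n+1}$, $\psi_n$ is even, homogeneous of degree two and smooth away from $0$. Its gradient is therefore Lipschitz.

Choose $\varepsilon_n>0$ with $\sum\varepsilon_n(1+\operatorname{Lip}\nabla\psi_n)\le1$, and let $\psi=\sum\varepsilon_n\psi_n$. Then $\|x\|^2=|x|^2+\psi(x)$ defines a uniformly convex and uniformly smooth norm. It satisfies (H), because the series converges uniformly on each weakly open slab $|x_0|<R$.

If this space were the $\ell_2$-sum of a Hilbert space $H$ and a finite-dimensional space, then $\|e_0+h\|^2-\|h\|^2$ would be affine in $h\in H$. But on $\{h\in H:h_0=0\}$ it equals $1+\psi(e_0+h)$, which has a strict maximum at $h=0$. So there is no such splitting. The example also shows that uniform smoothness cannot replace the second derivative in Theorem 5.2.

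Completeness cannot be omitted from Theorem 4.1: the finitely supported sequences with the $\ell_p$ norm satisfy (A$_p$) for every $p\in[1,\infty)$. Nor is it enough that the sets $S_z$ meet closed balls in weakly closed sets. This weaker property holds in every $\ell_p$-sum of finite-dimensional spaces, since there the limit in (A$_p$) is valid along bounded nets.

**6. The nearest-point map.** In a strictly convex space every line has a unique nearest-point map. If the space is also reflexive, so does every closed subspace.

**Theorem 6.1.** *Let $E$ be a strictly convex Banach space. The nearest-point maps of all lines are weakly continuous if and only if $E$ satisfies* (A$_1$) *or* (H).

*If* (H) *holds, then the nearest-point map of every closed subspace differs from the $|\cdot|$-orthogonal projection by a weak-to-norm continuous map. In particular it is weakly continuous.*

**Proof.** Write the nearest-point map of $\mathbb Ry$ as $x\mapsto\lambda(x)y$. Then $(\mathbb Ry)_0=\lambda^{-1}(0)$. In the notation of Lemma 3.1, $\{\lambda>t\}=ty+U_y$ and $\{\lambda<t\}=ty+U_{-y}$. So $\lambda$ is weakly continuous exactly when $(\mathbb Ry)_0$ is weakly closed (compare [7]). The first assertion follows from Lemma 3.1 and Theorem 4.1.

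Now assume (H), and put $\psi(x)=\|x\|^2-|x|^2$. Let $f$ be the nearest-point map of a closed subspace $M$, and let $Q$ be the $|\cdot|$-orthogonal projection onto $M$. Since $f(x)=Qx+f(x-Qx)$, it suffices to show that $f$ is weak-to-norm continuous on $\ker Q$. For $x\in\ker Q$, the point $f(x)$ is the unique minimizer on $M$ of the convex function
$$\Phi_x(m)=\|x-m\|^2-|x|^2=|m|^2+\psi(x-m).$$

Suppose that $x_\alpha\to x$ weakly in $\ker Q$, while $|f(x_\alpha)-f(x)|\ge\varepsilon>0$. Choose $m_\alpha\in[f(x),f(x_\alpha)]$ with $|m_\alpha-f(x)|=\varepsilon$. By convexity, $\Phi_{x_\alpha}(m_\alpha)\le\Phi_{x_\alpha}(f(x))$. Pass to a subnet along which $m_\alpha\to m\in M$ weakly and $|m_\alpha-m|\to\eta$. The weak continuity of $\psi$ gives
$$\Phi_x(m)+\eta^2\le\Phi_x(f(x)).$$
Hence $\eta=0$ and $m=f(x)$, which contradicts $|m_\alpha-f(x)|=\varepsilon$. ∎

**Corollary 6.2.** *For a reflexive strictly convex Banach space the following are equivalent:*

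(i) *The nearest-point maps of all lines are weakly continuous.*

(ii) *The nearest-point maps of all closed subspaces are weakly continuous.*

(iii) *Condition* (H) *holds.*

The norm (10) shows that (i) does not imply (iii) without reflexivity.

Finally, in a smooth space let $J$ be the duality map, that is, the Gâteaux derivative of $\frac12\|x\|^2$.

**Corollary 6.3.** *The duality map of a smooth Banach space is weak-to-weak\* continuous if and only if the space satisfies* (H).

**Proof.** If $J$ is weak-to-weak\* continuous, then $(\mathbb Ry)_0=\{x:(Jx)(y)=0\}$ is weakly closed for every $y$. Lemma 3.1 and Corollary 5.1 give (H).

Conversely, assume (H) and let $x_\alpha\to x$ weakly. By (A$_2$), the convex functions $t\mapsto\|x_\alpha+ty\|^2-\|x_\alpha\|^2$ converge pointwise to $t\mapsto\|x+ty\|^2-\|x\|^2$. All these functions are differentiable, so their derivatives at $0$ converge. That is, $(Jx_\alpha)(y)\to(Jx)(y)$. ∎

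**References**

1. G. Birkhoff, *Orthogonality in linear metric spaces*, Duke Math. J. 1 (1935), 169–172.
2. F. Bohnenblust, *An axiomatic characterization of $L_p$-spaces*, Duke Math. J. 6 (1940), 627–640.
3. P. Jordan and J. von Neumann, *On inner products in linear, metric spaces*, Ann. of Math. 36 (1935), 719–723.
4. N. J. Kalton, *M-ideals of compact operators*, Illinois J. Math. 37 (1993), 147–169.
5. N. J. Kalton and D. Werner, *Property (M), M-ideals, and almost isometric structure of Banach spaces*, J. Reine Angew. Math. 461 (1995), 137–178.
6. V. Klee, *Convexity of Chebyshev sets*, Math. Ann. 142 (1961), 292–304.
7. C. A. Kottman and B.-L. Lin, *The weak continuity of metric projections*, Michigan Math. J. 17 (1970), 401–404.
8. J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. 39 (1981), 273–295.
9. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967), 591–597.
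10. B. B. Panda and O. P. Kapoor, *On equidistant sets in normed linear spaces*, Bull. Austral. Math. Soc. 11 (1974), 443–454.
11. R. R. Phelps, *Convex sets and nearest points*, Proc. Amer. Math. Soc. 8 (1957), 790–797.
12. J. Wu, *Finite-codimensional geometry and nonlinear rigidity in Banach spaces*, arXiv:2612.43981.
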